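\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\title{On the Lower Bounds of MDS Constant-Weight Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $W_q(d)$ be the maximum length $n$ of a $q$-ary code with $(q-1)\binom nd$ words of weight $d$ and minimum distance at least $d$. The minimum weight words of an MDS code form such a code. Let $p$ be the least prime factor of $q-1$. For fixed $d\ge4$ and large $q$, we prove that $W_q(d)$ equals $q+d-2$ if $p>d-2$, equals $q+d-3$ if $p=2$, and equals $q+d-4$ otherwise. Hence, when $q$ is large in terms of $p$, the bounds of Yang and Zhang for MDS codes of dimensions $q-1$ and $q-2$ are the best that minimum weight words alone can give. At the excluded lengths up to $q+d-2$, we show that an optimal code falls short by $\Theta(q^{d+2-p})$ words. With no restriction on the weight, such codes exist for all large $q$ and all lengths up to $(1/5-o(1))q$.
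\end{abstract}

\section{Introduction}

A $q$-ary code of length $n$ with $q^k$ words and distance $d=n-k+1$ is called an MDS code. It need not be linear, and $q$ need not be a prime power. Write $M_q(k)$ for the greatest length of such a code. In \cite{YZ}, Yang and Zhang proved the following.

\begin{theorem}[\cite{YZ}]\label{YZ}
Let $q$ be even.
\begin{enumerate}
\item[(1)] If $q\equiv4\pmod 6$, then $M_q(q-1)\le q+2$.
\item[(2)] If $l\ge1$ and $(l+2)!\nmid(q+l-1)\cdots(q+1)q(q-2)$, then $M_q(q-2)\le q+l$.
\item[(3)] If $k\ge4$ and $(k-1)!\nmid(q+k-4)\cdots(q+1)q(q-2)$, then $M_q(k)\le q+k-3$.
\end{enumerate}
\end{theorem}

Let $p$ be the least prime factor of $q-1$. For $q\ge4$, the least $l$ allowed in (2) is $p-2$, so (2) says that $M_q(q-2)\le q+p-2$.

The three proofs use only two facts about an MDS code containing $\mathbf 0$. Every $d$ coordinates support exactly $q-1$ words of weight $d$, and these words are at distance at least $d$ from one another. Following Etzion \cite{E97,E22}, a set of words of weight $d$ with these two properties is called an \emph{MDS constant-weight code}, or MDS-CW code. Whenever one exists, no argument from these two facts can exclude the corresponding MDS code. Etzion proved the following; see also \cite[Section 2.2]{WES}.

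\begin{theorem}[\cite{E97}]\label{Etz}
\begin{enumerate}
\item[(1)] An MDS-CW code of weight $d\ge3$ has length at most $q+d-2$.
\item[(2)] MDS-CW codes of the same length and weight over $q_1$ and $q_2$ symbols give one over $q_1+q_2-1$ symbols.
\end{enumerate}
\end{theorem}

For a prime power $q$, Reed--Solomon codes give length $q+1$, and hyperovals give length $q+2$ for $d=4$ when $q$ is even. Recently Wang, Etzion and Shi \cite{WES} obtained length $q-1$ for $d=3,4$ when $q-1$ is a prime power. They ask for the least alphabet size $q_m(d,n)$ admitting an MDS-CW code, and for the least size $q_s(d,n)$ from which all alphabets admit one. The general bound recalled there is quadratic in $n$. For fixed $d\ge5$ and large $q$, the constructions known to us have length at most $q+1$.

In this paper we construct MDS-CW codes of the greatest possible length $W_q(d)$, for every fixed $d\ge4$ and all large $q$ (Theorem \ref{main}). It follows that parts (1) and (2) of Theorem \ref{YZ} are exact for MDS-CW codes when $q$ is large in terms of $p$. It also gives $q_m(d,n)$ and $q_s(d,n)$ for fixed $d\geq 4$ and large $n$. In the same range we find the order of magnitude of the number of missing words at the excluded lengths (Theorem \ref{gap}). Finally we give a linear bound valid for all weights (Theorem \ref{all}).

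Our constructions rest on the decomposition theorem of Keevash \cite{K2}. Treating symbols as additional vertices follows his construction of large sets of designs. Hypergraph matchings were used for nearly optimal constant-weight codes by Liu and Shangguan \cite{LS}.

We now introduce some notation and the results that we quote. An $r$-graph is a family of $r$-sets, identified with its indicator function. Its \emph{degree} is the largest number of edges containing one $(r-1)$-set. For a function $z$ on $r$-sets put $z(Y)=\sum_{e\supseteq Y}z(e)$. For an integer function $u$ on the $t$-subsets of an $m$-set, let $\partial u$ be the function $T\mapsto u(T)$ on $(t-1)$-sets. Let $\Lambda$ be the image of $\partial$.

\begin{theorem}\label{designs}
\begin{enumerate}
\item[(1)] \textup{\cite{GJ,Wi}} If $m\ge2t$, an integer function $z$ lies in $\Lambda$ if and only if $j\mid z(Y)$ for all $2\le j\le t$ and all $(t-j)$-sets $Y$.
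\item[(2)] \textup{\cite{K1}} For fixed $r<s$ and $\lambda\ge1$ and large $m$, an $r$-$(m,s,\lambda)$ design exists if $\binom{s-i}{r-i}$ divides $\lambda\binom{m-i}{r-i}$ for $0\le i\le r$.
\end{enumerate}
\end{theorem}

For the next result fix integers $\rho>r\ge1$, a number $\beta>0$, and a $\rho$-set $R$ divided into parts. Fix a group $\Sigma$ of permutations of $R$ preserving each part, and finitely many $r$-graphs on $R$, called \emph{templates}. Let $V$ be a $\nu$-set divided into corresponding parts, each of size at least $\beta\nu$. Maps into $V$ are understood to be injective and to respect the parts.

Maps $\psi:B\to V$ and $\psi':B'\to V$ are equivalent if $\psi'=\psi\circ\sigma|_{B'}$ for some $\sigma\in\Sigma$ with $\sigma(B')=B$. An \emph{atom} is the class of a map whose domain is an edge of a template. Let $\mathcal F$ be a $\rho$-graph on $V$. A \emph{placement} consists of a template $H$ and a map $\phi:R\to V$ with $\phi(R)\notin\mathcal F$. Its \emph{molecule} is the set of atoms of the maps $\phi|_B$, $B\in H$.

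\begin{theorem}[\cite{K2}]\label{K}
There is $\varepsilon>0$ such that the following holds for large $\nu$. Let $\mathcal F$ have degree at most $\varepsilon\nu$, and let $G$ be a set of atoms such that
\begin{enumerate}
\item[(i)] every $(r-1)$-set lies in the images of at most $\varepsilon\nu$ atoms outside $G$;
\item[(ii)] $G$ is an integer combination of molecules;
\item[(iii)] the placements with molecule contained in $G$ can be given weights between $\beta\nu^{r-\rho}$ and $\beta^{-1}\nu^{r-\rho}$ so that each atom of $G$ receives total weight $1\pm\varepsilon$.
\end{enumerate}
Then $G$ can be partitioned into molecules.
\end{theorem}

\noindent\textbf{Remark.} This is a special case of \cite[Theorem 3.1]{K2}, which is also presented in \cite[Section 4]{K3}. In the language of those papers, $\Phi$ consists of all maps from subsets of $R$ to $V$ whose image is not in $\mathcal F$, and it is $\Sigma$-adapted. For each template $H$ take a copy of $\Sigma^{\le}$, with $\gamma_\theta=1$ if the image of $\theta$ belongs to $H$ and $\gamma_\theta=0$ otherwise. Each orbit carries at most one atom, so $\gamma$ is elementary. Condition (ii) is the lattice condition and (iii) is regularity. Extendability follows by embedding vertices one at a time, since (i) and the bound on $\mathcal F$ exclude only $O(\varepsilon\nu)$ choices at each step.

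\begin{theorem}[\cite{DP}]\label{DP}
Fix $\rho$ and $\beta>0$, and let $D$ be large. Consider a hypergraph with edges of size at most $\rho$, each containing exactly one vertex of a set $\mathcal A$. Suppose that vertices in $\mathcal A$ lie in at least $(1+\beta)D$ edges, other vertices lie in at most $D$ edges, and pairs of vertices lie in at most $D^{1-\beta}$ edges. Then some matching covers $\mathcal A$.
\end{theorem}

\section{New Lower Bounds for MDS Constant-Weight Codes}

Let $d\ge4$, and put
\[
g=q-1,\qquad k=n-d+1,\qquad m=n-2,\qquad t=d-2,\qquad s=t-1 .
\]
Let $X$ be the set of $n$ coordinates. Identify the nonzero symbols with the elements of $A=\Z_g$. A \emph{word} is a pair $(S,f)$, where $S\subseteq X$ has size $d$ and $f:S\to A$. A \emph{code} is a set of words with mutual distances at least $d$. It has at most $g$ words on each support. Let $\Delta_q(n,d)$ be $g\binom nd$ minus the largest size of a code. Thus an MDS-CW code exists exactly when $\Delta_q(n,d)=0$. Keeping the words that avoid one coordinate shows that
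\begin{equation}\label{mono}
\Delta_q(n-1,d)\le\Delta_q(n,d).
\end{equation}

For $0\le i\le(d-1)/2$, a \emph{pattern of type $i$} is a triple $(U,L,h)$ with $L\subseteq U\subseteq X$, $|U|=d-i$, $|L|=i+1$ and $h:L\to A$. The word $(S,f)$ \emph{contains} it if $U\subseteq S$ and $f|_L=h$. Two words that have $d-j$ common coordinates and agree on $e$ of them are at distance $d+j-e$. Therefore
\begin{center}
\emph{a set of words is a code if and only if no two of them share a pattern.}
\end{center}

The first lemma is the argument of \cite{YZ}, with the error term retained.

\begin{lemma}\label{upper}
If $k>g$, then $\Delta_q(n,d)>0$. Suppose that $k=g$, or that $k=g-1$ and $g$ is odd. If a prime $p\le t$ divides $g$, then
\[
\Delta_q(n,d)\ge\frac{g^2\binom n2\binom m{t-p}}{p!\binom d2\binom tp}.
\]
\end{lemma}

\begin{proof}
Fix a code, a pair $P\subset X$ and two symbols on $P$. For the codewords carrying these symbols, the blocks $S\setminus P$ are $t$-sets, and each $s$-set lies in at most one of them. So at most $g^2$ codewords have a support containing a given $(d-1)$-set. An MDS-CW code has $gk$ such words, which proves the first claim.

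Let $Y\subset X\setminus P$ have size $t-p$, and let $b$ blocks contain it. There are $k+p-1$ points outside $P\cup Y$. If $k=g$, counting $s$-sets containing $Y$ gives $pb\le\binom{k+p-1}{p-1}$. If $k=g-1$ is even, each $(t-2)$-set lies in at most $\lfloor(k+1)/2\rfloor=k/2$ blocks, so $\binom p2b\le\frac k2\binom{k+p-1}{p-2}$. In both cases
\[
b\le\frac1g\binom{k+p-1}p=\frac{k(k+1)\cdots(k+p-1)}{g\cdot p!}.
\]
The only multiple of $p$ among the factors of the numerator is $g$. Hence the right side is a non-integer multiple of $1/p!$, and $b$ is smaller than it by at least $1/p!$. Summing over the $g^2$ pairs of symbols, the supports containing $P\cup Y$ lack at least $g^2/p!$ words in total. Now sum over $P$ and $Y$. Each support is counted $\binom d2\binom tp$ times.
\end{proof}

Until the end of the proof of Theorem \ref{gap}, $d$ is fixed and implied constants depend only on $d$. In the remaining lemmas $n$ is large and $0\le g-k\le2$. The lattice $\Lambda$ refers to $s$-graphs on $m$ points, and $\equiv$ between such functions means congruence modulo $\Lambda$. A \emph{clique} is the family of $s$-subsets of a $t$-set.

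\begin{lemma}\label{cliques}
Let $G\in\Lambda$ be an $s$-graph, and let $\mathcal F$ be a $t$-graph on the same $m$ points. If $\mathcal F$ and the complement of $G$ have degree $O(\sqrt n)$, then $G$ can be partitioned into cliques whose $t$-sets are not in $\mathcal F$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{K} with $|R|=t$, the full symmetric group, and one clique as the template. Condition (i) holds. Each edge of $G$ lies in $(1-o(1))m$ permitted cliques of $G$, so equal weights give (iii).

For (ii), let $\{v_1,\dots,v_t\}\in\mathcal F$. Choose new points $v_1',\dots,v_t'$ in turn so that no other transversal of the pairs $\{v_i,v_i'\}$ belongs to $\mathcal F$. Each choice has to avoid $O(\sqrt n)$ points. The alternating sum of the cliques of all $2^t$ transversals is zero. So the permitted cliques generate $\Lambda$.
\end{proof}

The next lemma is a standard random greedy argument, as in \cite{K1}.

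\begin{lemma}\label{greedy}
Let $R$ and $V$ be as in Theorem \ref{K}, with $\nu$ large. Fix an $r$-graph $H$ on $R$ and an edge $e_0\in H$. Suppose that the images of maps $\psi_1,\psi_2,\ldots:e_0\to V$, counted with multiplicity, have degree $O(\log^2\nu)$, and that an $r$-graph $E$ on $V$ has degree $O(\log^2\nu)$. Then the $\psi_l$ extend to maps $\phi_l:R\to V$ such that the sets $\phi_l(e)$, $e\in H\setminus\{e_0\}$, are all distinct, lie outside $E$, and form an $r$-graph of degree $O(\log^2\nu)$.
\end{lemma}

\begin{proof}
Let $\theta=\Theta(\log^2\nu)$ bound the given degrees. Choose each $\phi_l$ in turn, uniformly among the extensions whose new edges are unused and outside $E$. Stop if the degree of the new edges exceeds $C\theta$, where $C$ is a large constant. Every edge other than $e_0$ has a vertex outside $e_0$. So, before the process stops, at least half of all extensions are available at each step.

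Fix an $(r-1)$-set $Y\subset V$ and an $(r-1)$-subset $e'$ of an edge of $H$, with $|e'\cap e_0|=j$. The event $\phi_l(e')=Y$ is possible for $O(\theta\nu^{r-1-j})$ indices $l$. For each of them its conditional probability is $O(\nu^{j+1-r})$. These bounds sum to $O(\theta)$, with a constant independent of $C$. By the Chernoff bound, the number of new edges through $Y$ exceeds $C\theta$ with probability at most $e^{-\theta}$. A union bound over $Y$ completes the proof.
\end{proof}

The \emph{shadow} of a word is the indicator of the patterns of types $0$ and $1$ that it contains. Let $\Gamma$ be the lattice generated by the shadows. Let $\one$ be the all-one function on patterns of types $0$ and $1$. A word or pattern is \emph{rainbow} if its symbols are distinct.

\begin{lemma}\label{marg}
\begin{enumerate}
\item[(1)] Fix a $d$-set $S$. Let $\mu_x\in\Z^A$ for $x\in S$. For $x<y$ in $S$, let $\mu_{xy}$ be an integer $A\times A$ matrix with row sums $\mu_x$ and column sums $\mu_y$. Then some integer combination of words on $S$ has these marginals on single coordinates and on pairs. If all $\mu_{xy}$ have zero diagonal, rainbow words suffice.
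\item[(2)] An element of $\Gamma$ that vanishes on all non-rainbow patterns is an integer combination of shadows of rainbow words.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The vectors $\mu_x$ have a common sum. Subtracting a multiple of one rainbow word makes this sum zero. Subtracting differences of rainbow words that differ in one coordinate then makes every $\mu_x$ zero. These operations do not change the diagonals.

Each $\mu_{xy}$ now has zero row and column sums. It is therefore an integer combination of rectangles $E_{ab}-E_{ab'}-E_{a'b}+E_{a'b'}$, where $E_{ab}$ is a matrix unit. A rectangle is realized by an alternating sum of four words that agree outside $\{x,y\}$, and all other marginals of that sum vanish.

If the diagonal is zero, $\mu_{xy}$ is an integer combination of cycles in $K_{g,g}$ minus a perfect matching. In this graph every cycle of length at least $8$ has a chord. The three column vertices of a $6$-cycle have a common neighbour off the cycle. So $4$-cycles suffice. A $4$-cycle involves four distinct symbols, and the four words can then be taken rainbow.

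(2) Represent the element by an integer combination of words, with pair marginals $\mu_{S,P}$ for $P\subset S$. For every $(d-1)$-set $U\supseteq P$ and every $a$, we have $\sum_{S\supset U}\mu_{S,P}(a,a)=0$. For each $a$ fix a rectangle $J_a$ whose diagonal part is $E_{aa}$. Replace $\mu_{S,P}$ by
\[
\mu_{S,P}-\sum_a\mu_{S,P}(a,a)J_a .
\]
This changes neither the row and column sums nor the sums over $S\supset U$, and it clears the diagonals. Now apply (1) to each $S$.
\end{proof}

Let $K$ be the complete $s$-graph on $m$ points. The boundary $\partial$ of the complete $t$-graph is $kK$, so $kK\equiv0$.

\begin{lemma}\label{reps}
Suppose that $k$ has no prime factor less than $\ell$, where $\ell\ge3$. If $\ell>t$, then $K\equiv0$. If $\ell\le t$ and $h\le2m$, there are pairwise disjoint $s$-graphs $F_1,\dots,F_h$, each congruent to $K$ and with $O(n^{t-\ell})$ edges, whose union has degree $O(\log^2n)$.
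\end{lemma}

\begin{proof}
Since $kK\equiv0$, we have $j\mid kK(Y)$ whenever $|Y|=t-j$. So every divisor of $j$ coprime to $k$ divides $K(Y)$. By Theorem \ref{designs}(1), this proves the first claim.

Let $\ell\le t$ and $N=t!$. The graph $K$ is a $(t-\ell)$-design. Let $\lambda\in[1,N^2]$ be congruent to its index modulo $N^2$. The binomial coefficients $\binom{s-i}{t-\ell-i}$ divide $N$. Hence Theorem \ref{designs}(2) gives a $(t-\ell)$-$(m,s,\lambda)$ design $E$, and $E(Y)$ is congruent to $K(Y)$ modulo $N$ whenever $|Y|\le t-\ell$.

Write $N=N_1N_2$, where $N_1$ contains exactly the prime factors less than $\ell$. Choose $1\le e\le N$ with $N_1\mid e$ and $N_2\mid e-1$. We claim that $eE\equiv K$. Let $|Y|=t-j$. If $j<\ell$, then $j$ divides both $e$ and $K(Y)$. If $j\ge\ell$, then $eE(Y)-K(Y)$ is congruent to $(e-1)K(Y)$ modulo $j$. This is divisible by $j$, because $\gcd(j,N_1)\mid K(Y)$ and $\gcd(j,N_2)\mid e-1$. The claim follows.

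Thus the multigraph $(N-1)eE$ is congruent to $-K$. It has $O(n^{t-\ell})$ edges and bounded degree. Take $h$ copies of it, permuted independently at random. The expected number of edges of one copy through a given $(s-1)$-set is $O(n^{2-\ell})=O(1/n)$. By the Chernoff bound, we can choose the copies so that their sum has degree $O(\log^2n)$.

Apply Lemma \ref{greedy} to extend each edge of each copy to a clique, and replace the edge by the other $s$ edges of its clique. This negates its class modulo $\Lambda$. The resulting graphs $F_i$ have the required properties.
\end{proof}

A pattern of type $i$ has $d+1$ \emph{entries}, namely $d-i$ coordinates and $i+1$ symbols. A \emph{line} is the set of patterns obtained by fixing all entries but one. When the varying entry is a coordinate in $L$, its symbol stays fixed. A set of patterns is \emph{$\theta$-sparse} if every line contains at most $\theta$ of them. The entries of a rainbow pattern form a $(d+1)$-subset of the disjoint union $X\sqcup A$. For rainbow patterns, sparseness and the degree of these subsets agree up to a constant factor.

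\begin{lemma}\label{integral}
Let $z_c$, $c\in\Z_g$, be integer functions on the $s$-subsets of an $m$-set, with
\[
z_c\equiv K,\qquad\sum_cz_c=(g-k)K.
\]
Suppose that the support of each $z_c$ has degree $O(\log^2n)$, and that each $s$-set lies in at most two supports. For every pair $P=\{x<y\}$ identify $X\setminus P$ with the $m$-set. Define $z$ to be zero on patterns of type $0$, and put
\[
z(P\cup T,\,P,\,(x\mapsto a,\ y\mapsto b))=z_{a-b}(T).
\]
Then $\one-z\in\Gamma$. For suitable identifications, the support of $z$ is $O(\log^2n)$-sparse.
\end{lemma}

\begin{proof}
For $c\ne0$ choose $u_c$ with $\partial u_c=K-z_c$. Put $u_0=1-\sum_{c\ne0}u_c$. Then
\[
\partial u_0=kK-(g-1)K+(g-k)K-z_0=K-z_0 .
\]
For each $S$ and each pair $P\subset S$, the matrix with entries $u_{a-b}(S\setminus P)$ has all row and column sums equal to $1$. Realize these matrices by Lemma \ref{marg}(1), and sum over $S$. The shadow of the sum is $\one-z$.

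The hypotheses bound the support on lines where a symbol or a coordinate of $T$ varies. Choose the identifications independently and uniformly at random. On a line where a coordinate of $P$ varies, the patterns belong to the support independently, each with probability $O(n^{-1}\log^2n)$. The Chernoff bound and a union bound give the result.
\end{proof}

The next lemma turns an integer solution into a code. Theorem \ref{K} handles only rainbow words, so the patterns with a repeated symbol have to be covered first.

\begin{lemma}\label{complete}
Let $Z$ be a $\sqrt n$-sparse set of patterns of types $0$ and $1$, with $\one-Z\in\Gamma$. Then there is a code whose shadows sum to $\one-Z$.
\end{lemma}

\begin{proof}
\textbf{Step 1: supports of the words with a repeated symbol.}
For a pair $P$ and a symbol $a$, let $G_{P,a}$ consist of the $s$-sets $T\subset X\setminus P$ for which the pattern on $P\cup T$ with symbol $a$ at both points of $P$ is not in $Z$. A word equal to $a$ on $P$ contains the patterns of this form indexed by one clique, and other words contain none. Hence $G_{P,a}\in\Lambda$. Its complement has degree at most $\sqrt n$.

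We partition the graphs $G_{P,a}$ into cliques, one graph at a time. If the clique on $B$ is used for $G_{P,a}$, we call $(P,a,B)$ a \emph{slot}, with support $P\cup B$. The slot determines two patterns of type $0$, with support $P\cup B$ and symbol $a$ at one point of $P$. We maintain three properties.
\begin{enumerate}
\item[(S1)] The patterns of type $0$ determined by the slots are distinct and lie outside $Z$.
\item[(S2)] For fixed $P,B$, at most $\sqrt n+1$ symbols $a$ give a slot.
\item[(S3)] For fixed $x,a,B$, at most $\sqrt n+1$ points $y$ give a slot $(\{x,y\},a,B)$.
\end{enumerate}
Let $Z_0$ be the set of patterns in (S1) at any stage. It is $O(\sqrt n)$-sparse. Indeed, if the symbol varies along a line, use (S2). If the varying coordinate belongs to the pair of the slot, there are $O(1)$ choices for the other point of the pair, and we use (S3). If it belongs to $B$, there are $O(1)$ choices for the pair, and each gives at most one slot, since the remaining $s$ points of $B$ lie in at most one chosen clique.

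When treating $(P,a)$, forbid $B$ if it would determine a pattern of $Z\cup Z_0$, or if one of the counts in (S2) or (S3) that it would increase is already at least $\sqrt n$. Fix an $s$-set $T$. The first rule forbids $O(\sqrt n)$ sets $B\supset T$. For (S2), each earlier symbol contributes at most one block through $T$. For (S3), each earlier choice of $y$ does so. Thus the second rule also forbids $O(\sqrt n)$ sets. Lemma \ref{cliques} gives the next partition, and (S1)--(S3) are preserved.

\smallskip
\textbf{Step 2: their remaining symbols.}
A \emph{filling} of the slot $(P,a,B)$ is a word on $P\cup B$ that equals $a$ on $P$ and has distinct symbols other than $a$ on $B$. A slot has $(1-o(1))g^t$ fillings. A pattern $(U,L,h)$ of a filling is \emph{fixed} if $L\subseteq P$, and \emph{free} otherwise. The fixed patterns of the slots are those of $Z_0$ and the non-rainbow patterns of type $1$ outside $Z$. Each occurs for exactly one slot.

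Discard the fillings having a free pattern in $Z\cup Z_0$. Every free pattern has a symbol on $B$, and varying it traces a line. So each slot loses a proportion $O(n^{-1/2})$ of its fillings.

We count the fillings, over all slots, that have a given free pattern $(U,L,h)$ of type $i$. For fixed $(P,a)$ and $j\ge1$, a $(t-j)$-set lies in the blocks of at most
\begin{equation}\label{pack}
\frac1j\binom{k+j-1}{j-1}=(1+o(1))\frac{g^{j-1}}{j!}
\end{equation}
slots.

Suppose first that the pattern is not rainbow. Then it determines $(P,a)$, we have $P\subsetneq L$, and $i\ge2$. Each slot has at most $g^{t-i+1}$ fillings containing it. By (\ref{pack}) with $j=i$, the count is at most $(1/2+o(1))g^t$.

Suppose next that the pattern is rainbow. We show that the count is $O(n^{-1/2}g^t)$.
\begin{itemize}
\item If $P\cap L=\emptyset$, there are $O(n^i)$ supports containing $U$. By (S2) each has $O(\sqrt n)$ slots. Each slot contributes at most $g^{t-i-1}$ fillings.
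\item If $P=\{x,y\}$ with $P\cap L=\{x\}$, then $i\ge1$ and $a=h(x)$. Each slot contributes at most $g^{t-i}$ fillings. There are $O(n^{i-1})$ slots with $y\in U$, by (\ref{pack}). If $y\notin U$, there are $O(n^{i-1})$ choices for $B$, and then $O(\sqrt n)$ choices for $y$, by (S3).
\end{itemize}

Divide every line into $O(n^{3/4})$ \emph{cells} of at most $n^{1/4}$ patterns. Form a hypergraph with one edge for each retained filling. The edge consists of the slot, the non-rainbow free patterns of the filling, and all cells containing a rainbow free pattern of the filling. Edges have bounded size. A slot lies in $(1-o(1))g^t$ edges, a pattern in at most $(1/2+o(1))g^t$, and a cell in $O(n^{-1/4}g^t)$.

We check that every pair of vertices lies in $O(n^{-1/4}g^t)$ edges. This is clear if one of them is a cell. A slot and a pattern lie in at most $g^{t-1}$ edges. Consider distinct non-rainbow patterns $(U,L,h)$ and $(U',L',h')$ of one filling, of types $i\ge i'\ge2$. Write $|U\cup U'|=d-j$, so that $j\le i'$. They determine $(P,a)$, and together they lie in
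\[
O\bigl(n^{\max(j-1,0)}\,g^{\,t+2-|L\cup L'|}\bigr)
\]
edges. If $j<i$, this is $O(g^{t-1})$, because $|L\cup L'|\ge i+1$. If $j=i$, then $U=U'$, so $L\ne L'$ and $|L\cup L'|\ge i+2$. The same bound follows.

Theorem \ref{DP}, with $D=\lfloor0.6g^t\rfloor$, now selects one filling for every slot. No two selected words share a pattern, so they form a code $C_1$. It covers all non-rainbow patterns of type $1$ outside $Z$, and no pattern of $Z$. Each cell is used by at most one word, and $Z_0$ is $O(\sqrt n)$-sparse. Hence the rainbow patterns of $C_1$ form an $O(n^{3/4})$-sparse set.

\smallskip
\textbf{Step 3: the rainbow words.}
Let $G$ be the set of rainbow patterns, of all types, that are neither in $Z$ nor contained in a word of $C_1$. We apply Theorem \ref{K} with
\[
V=X\sqcup A,\qquad R=[d]\times\{0,1\},\qquad r=d+1,\qquad\mathcal F=\emptyset .
\]
The parts $[d]\times\{0\}$ and $[d]\times\{1\}$ correspond to $X$ and $A$, and $\Sigma=S_d$ acts on the first factor. The main template consists of all sets $(I\times\{0\})\cup(J\times\{1\})$ with $J\subseteq I$ and $|I|+|J|=d+1$. Its atoms are the rainbow patterns, and its molecules are the pattern sets of rainbow words. For each type $i\ge2$ we add a template consisting of one edge of that type. Its molecules are single patterns.

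Condition (i) follows from sparseness. On types $0$ and $1$, the set $G$ equals $\one-Z$ minus the shadows of $C_1$. This is an element of $\Gamma$ vanishing on non-rainbow patterns. By Lemma \ref{marg}(2) it is a combination of shadows of rainbow words. Single patterns correct the types $i\ge2$, so (ii) holds.

A pattern $\pi\in G$ of type $i$ lies in $(1+o(1))g^{d-1}/i!$ rainbow words. Any other pattern of such a word has an entry that is not an entry of $\pi$. By sparseness, all but $O(n^{-1/4}g^{d-1})$ of these words have all their patterns in $G$. Give each rainbow word with all patterns in $G$ the weight $g^{1-d}$, shared equally among its $d!$ placements. Then $\pi$ receives weight $1/i!+o(1)$, which is $1+o(1)$ for $i=0,1$. For $i\ge2$, share a further weight $1-1/i!$ equally among the $\Theta(g^{d-1})$ placements whose molecule is $\{\pi\}$. This proves (iii).

Partition $G$ into molecules, and let $C_2$ be the set of words that occur. No two words of $C_1\cup C_2$ share a pattern, and their shadows sum to $\one-Z$.
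\end{proof}

\begin{theorem}\label{main}
For every $d\ge4$ there is $q_0(d)$ such that the following holds for $q\ge q_0(d)$. Let $p$ be the least prime factor of $q-1$. An MDS-CW code of weight $d$ and length $n\ge d$ exists if and only if $n\le W_q(d)$, where
\[
W_q(d)=\begin{cases}
q+d-2&\text{if }p>d-2,\\
q+d-3&\text{if }p=2,\\
q+d-4&\text{if }3\le p\le d-2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Lemma \ref{upper} excludes greater lengths. By (\ref{mono}) it suffices to construct a code of the stated length. In the three cases $g-k$ equals $0$, $1$ and $2$ respectively, and $k$ is always odd. We find $s$-graphs $z_c$ satisfying the hypotheses of Lemma \ref{integral}.

If $g=k$, then $K\equiv0$ by Lemma \ref{reps}. Take all $z_c$ empty.

For the other cases, suppose that $m/3\le h\le2m$ and $hK\equiv K$. We claim that $K$ can be partitioned into $h$ graphs, each congruent to $K$ and of degree $O(\log^2n)$. Take $F_1,\dots,F_h$ from Lemma \ref{reps} with $\ell=3$; if $t=2$, take them empty. Then $K-\sum F_i\in\Lambda$, and Lemma \ref{cliques} partitions this graph into cliques. Add each clique to an independently and uniformly chosen $F_i$. The congruences are unchanged. An $(s-1)$-set lies in at most $m$ of the cliques, so the Chernoff bound gives the claimed degrees.

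If $g=k+1$, then $gK\equiv K$, and we use the claim with $h=g$. If $g=k+2$, write $g=h_1+h_2$, where $t!\mid h_1-1$ and $h_1=g/2+O(1)$. Then $h_1K\equiv K$ and $h_2K\equiv2K-K=K$. We use the claim for $h_1$ and for $h_2$, and obtain $g$ graphs with sum $2K$.

In each case Lemma \ref{integral} gives a $\sqrt n$-sparse set $Z$ of patterns of type $1$ with $\one-Z\in\Gamma$. The code from Lemma \ref{complete} contains every pattern of type $0$ exactly once. So it has $g$ words on each support.
\end{proof}

Taking $d=p+1$, and using Lemma \ref{upper} for $d\ge p+2$, we get the following.

\begin{corollary}\label{sharp}
Fix a prime $p\ge3$. Let $q$ be sufficiently large, and let $p$ be the least prime factor of $q-1$. The greatest length of an MDS-CW code with $n-d+1=q-1$ is $q+p-1$. The greatest length with $n-d+1=q-2$ is $q+p-2$.
\end{corollary}

The second value is the bound of Theorem \ref{YZ}(2). For $p=3$, the first is the bound of Theorem \ref{YZ}(1).

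\begin{corollary}\label{none}
For fixed $d\ge4$ and large $q$, an MDS-CW code of weight $d$ exists whenever $1\le n-d+1\le q-3$. If $q$ is odd, one also exists with $n-d+1=q-2$.
\end{corollary}

\begin{corollary}
Fix $d\ge4$, let $n$ be large, and put $k=n-d+1$. Then
\[
q_m(d,n)=q_s(d,n)=\begin{cases}
k+1&\text{if }\gcd(k,(d-2)!)=1,\\
k+3&\text{if $k$ is even and }\gcd(k+1,(d-2)!)>1,\\
k+2&\text{otherwise.}
\end{cases}
\]
\end{corollary}

We next show that the quantitative bound in Lemma \ref{upper} has the correct order.

\begin{theorem}\label{gap}
Fix $d\ge4$. Let $q$ be large, and suppose that the least prime factor $p$ of $q-1$ is at most $d-2$. If $W_q(d)<n\le q+d-2$, then
\[
\Delta_q(n,d)=\Theta(q^{d+2-p}),
\]
with implied constants depending only on $d$.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{upper}. By (\ref{mono}), it suffices to prove the upper bound for $n=q+d-2$, that is, for $k=g$. If $p=2$, Theorem \ref{main} gives an MDS-CW code on $n-1$ coordinates. Hence $\Delta_q(n,d)\le g\binom{n-1}{d-1}=O(q^d)$.

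Let $p\ge3$. Use Lemma \ref{reps} with $\ell=p$ to choose $g-1$ disjoint graphs $z_c$, for $c\ne1$. Put $z_1=-\sum_{c\ne1}z_c$. Then $z_1\equiv-(g-1)K\equiv K$ and $\sum_c z_c=0$, so Lemma \ref{integral} applies. It gives $z=Z^+-Z^-$, where $Z^+$ and $Z^-$ are disjoint $O(\log^2n)$-sparse sets of patterns of type $1$. The two symbols of a pattern in $Z^-$ differ by $1$, so these patterns are rainbow. Moreover
\[
|Z^-|=\binom n2\,g\,(g-1)\,O(n^{t-p})=O(q^{d+2-p}).
\]

Apply Lemma \ref{greedy} on $X\sqcup A$. For $H$ take the edges of types $0$ and $1$ in the main template of Step 3 above. For $E$ take the entry sets of the rainbow patterns in $Z^+\cup Z^-$. This extends every pattern of $Z^-$ to a rainbow word. The other patterns of types $0$ and $1$ in these words are distinct, avoid $Z^+\cup Z^-$, and form an $O(\log^2n)$-sparse set.

Adding the shadows of these words to $z$ therefore gives a $\sqrt n$-sparse set $Z$ with $\one-Z\in\Gamma$. It contains $d|Z^-|$ patterns of type $0$. Every word contains $d$ patterns of type $0$, so the code from Lemma \ref{complete} has $g\binom nd-|Z^-|$ words.
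\end{proof}

\begin{corollary}
For large $q\equiv4\pmod6$, the largest code of length $q+3$, weight $5$ and distance $5$ has $(q-1)\binom{q+3}5-\Theta(q^4)$ words.
\end{corollary}

Part (3) of Theorem \ref{YZ} concerns the weight $q-1$, which is outside the range of the two theorems above. For unrestricted weights we have a weaker result, with a short proof.

\begin{theorem}\label{all}
Let $\varepsilon>0$ and let $q$ be large in terms of $\varepsilon$. An MDS-CW code exists whenever $1\le d\le n\le(1/5-\varepsilon)q$. If $q$ is odd, $1/5$ may be replaced by $1/3$.
\end{theorem}

\begin{proof}
For a prime power $Q\ge n-1$, a Reed--Solomon code, extended if necessary, gives a $Q$-ary MDS-CW code of length $n$ and any weight $d\le n$. By Theorem \ref{Etz}(2), it suffices to write $q-1$ as a sum of numbers $Q-1$ with $Q\ge n-1$. Every large odd integer $N$ is a sum of three primes, each equal to $N/3+o(N)$ \cite{MMS}.

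If $q$ is odd, apply this to $N=q+2$. If $q$ is even, choose a power of two $Q$ with $q/5\le Q<2q/5$, and apply it to $N=q-Q+3>3q/5$.
\end{proof}

\begin{corollary}
$q_s(d,n)\le(5+o(1))n$ as $n\to\infty$, uniformly for $1\le d\le n$.
\end{corollary}

\section{Conclusion}

For fixed weight $d\ge4$ and large $q$, we have determined the maximum length of an MDS-CW code, and the order of the deficit at the excluded lengths up to $q+d-2$. When $q$ is large in terms of the least prime factor of $q-1$, parts (1) and (2) of Theorem \ref{YZ} cannot be improved from the minimum weight words alone. At fixed distance and for large $q$, those words give no obstruction for dimensions at most $q-3$, nor for dimension $q-2$ when $q$ is odd.

The codes constructed here are not claimed to extend to MDS codes, so they give no new lower bound on $M_q(k)$ itself. The threshold $q_0(d)$ comes from Keevash's theorem and is very large. For part (3) of Theorem \ref{YZ}, Theorem \ref{all} shows only that minimum weight words cannot exclude lengths below $(1/5-o(1))q$. The exact limit in that range remains open.

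\begin{thebibliography}{99}
\bibitem{DP} M. Delcourt and L. Postle, Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings, arXiv:2204.08981.
\bibitem{E97} T. Etzion, Optimal constant weight codes over $Z_k$ and generalized designs, Discrete Math. 169 (1997), 55--82.
\bibitem{E22} T. Etzion, Non-binary diameter perfect constant-weight codes, IEEE Trans. Inform. Theory 68 (2022); arXiv:2109.00613.
\bibitem{GJ} J. E. Graver and W. B. Jurkat, The module structure of integral designs, J. Combin. Theory Ser. A 15 (1973), 75--90.
\bibitem{K1} P. Keevash, The existence of designs, arXiv:1401.3665.
\bibitem{K2} P. Keevash, The existence of designs II, arXiv:1802.05900.
\bibitem{K3} P. Keevash, Coloured and directed designs, in: Building Bridges II, Springer, 2019; arXiv:1807.05770.
\bibitem{LS} M. Liu and C. Shangguan, Approximate generalized Steiner systems and near-optimal constant weight codes, J. Combin. Theory Ser. A 209 (2025).
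\bibitem{MMS} K. Matom\"aki, J. Maynard and X. Shao, Vinogradov's theorem with almost equal summands, Proc. London Math. Soc. 115 (2017), 323--347.
\bibitem{WES} X. Wang, T. Etzion and M. Shi, Alphabet sizes of MDS-like constant-weight codes, arXiv:2612.26472.
\bibitem{Wi} R. M. Wilson, The necessary conditions for $t$-designs are sufficient for something, Utilitas Math. 4 (1973), 207--215.
\bibitem{YZ} J. Yang and Y. Zhang, On the upper bounds of MDS codes, arXiv:0904.4094.
\end{thebibliography}

\end{document}
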